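# The Exact Threshold for the Block Diagonal Property in Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lu, Feng, Lin, Mei and Yan proved that every regularizer obeying their Enforced Block Diagonal (EBD) conditions yields a block diagonal self-representation when the subspaces are independent. We determine what replaces independence. Each subspace of an arbitrary arrangement has a *dependence index* $\chi$, given by an explicit convex program, and all indices vanish exactly when the subspaces are independent. A convex EBD regularizer has a *margin* $\kappa$ and a *load* $\tau$. For random points on a bounded number of high-dimensional subspaces, the block diagonal property holds when $\chi\tau<\kappa$. For regularizers of the form $\ell_1$ plus smooth, it fails when $\chi\tau>\kappa$. This gives the exact phase transition of sparse subspace clustering and of the elastic net on every arrangement, in closed form for two subspaces and for random subspaces. We also construct a convex regularizer whose solutions have exactly the true clusters as their connected components.

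## 1 INTRODUCTION

Subspace clustering asks for the partition of a data set according to the linear subspaces that contain its points. Spectral-type methods write each point as a combination of the others and then cut the graph of coefficients. Their basic guarantee is that no coefficient joins two different subspaces. For independent subspaces this is known for a large class of methods at once. But independence fails as soon as two subspaces meet or the dimensions add up to more than the ambient dimension. This paper finds where the guarantee really ends.

**Notations.** The data matrix is $X=[X_1,\dots,X_k]\in\mathbb R^{D\times n}$, with nonzero columns $x_i$. The block $X_l$ has $n_l$ columns, indexed by $I_l$. They span a subspace $\mathcal S_l$ of dimension $d_l$ with orthonormal basis $U_l$. We put $\rho_l=n_l/d_l$, $d=\min_l d_l$ and $U=[U_1,\dots,U_k]$. A matrix $Z\in\mathbb R^{n\times n}$ has columns $z_j$ and splits as $Z^B+Z^C$, where $Z^B$ keeps the blocks $I_l\times I_l$. The Euclidean or Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\|\cdot\|_1$ is entrywise. Finally, $\gamma$ is a standard normal variable with density $\phi$.

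### 1.1 Related Work

The methods in question solve

$$\min_Z f(Z,X)\quad\text{s.t.}\quad X=XZ,\ Z\in\Omega. \tag{1}$$

Sparse Subspace Clustering (SSC) [2] takes $f=\|Z\|_1$ and $\Omega=\{\operatorname{diag}(Z)=0\}$. Other choices include least squares [3], the trace Lasso [4], $\ell_1$ plus the nuclear norm [5], and the elastic net [6]. A solution has the *block diagonal property* if $Z^C=0$.

**Definition 1 (EBD conditions [1]).** *(1) $f$ is invariant under reordering the points. (2) For every split of the points into two groups, erasing the entries between the groups keeps $Z$ in $\Omega$, and strictly lowers $f$ unless those entries were zero. (3) $f$ is additive over the blocks of a block diagonal matrix.*

The main theorem of Lu et al. [1, Theorem 3] says that conditions (1) and (2) make every solution block diagonal if the subspaces are independent. Later work enlarged the class of regularizers [7] and treated affine subspaces [8], still under an independence assumption.

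Results for dependent subspaces concern particular regularizers. For SSC on random points, Soltanolkotabi and Candès [9] require the normalized affinities $\|U_l^\top U_m\|/\sqrt{d_m}$ to be $O(\sqrt{\log\rho}/\log n)$. For random subspaces they require $d/D=O(\log\rho/\log n)$. These conditions are only sufficient, and at fixed $\rho$ both bounds tend to zero as the dimension grows. Related incoherence conditions appear in [5], [6], [10].

Robinson, Vidal and You [11] and Kaba et al. [12] give necessary and sufficient conditions for $\ell_1$. Theirs are conditions on the realized sample, not thresholds for the subspaces. The $\ell_0$ norm handles general arrangements [13] but is intractable. Outside the model (1), $K$-subspaces succeeds at constant affinity [14].

TABLE 1: Guarantees of the block diagonal property for (1).

| Work | Regularizer | Condition | Exact? |
|---|---|---|---|
| [1] | EBD | independence, i.e. $\chi=0$ | no |
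| [9], [10] | $\ell_1$ | vanishing affinity at fixed $\rho$ | no |
| [11], [12] | $\ell_1$ | certificate for the sample | for that sample |
| Theorem 3 | convex EBD | $\chi\tau<\kappa$ | asymptotically, for $\ell_1$ plus smooth |

A block diagonal solution may also have disconnected blocks. This happens for SSC even in general position [15], and [16] repairs it by merging components afterwards.

### 1.2 Contributions

Three questions remain. Which property of an arrangement decides whether the solutions are block diagonal? How does the answer depend on $f$? Can one convex program also guarantee connected blocks? We answer them as follows.

1. We give a deterministic criterion that contains the EBD guarantee of [1] (Theorem 1). For random points we turn it into a threshold valid for every arrangement, with a matching converse (Theorem 3).
2. We evaluate the threshold for SSC and the elastic net (Theorem 4). To our knowledge, no exact threshold on dependent subspaces was known for either method.
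3. We construct norms between the trace Lasso and $\ell_1$. For points in general position they keep the block diagonal property of SSC and make every block connected (Theorem 5).

As in [1, Theorem 3], the data are noise free. The threshold results need convex $f$, bounded $k$ and $\rho_l$, and large $d$. Theorems 1 and 5 are deterministic.

## 2 THEORY OF BLOCK DIAGONAL PROPERTY ON DEPENDENT SUBSPACES

### 2.1 A Deterministic Criterion

We first make EBD condition (2) quantitative.

**Definition 2 (Margin).** *A number $\kappa\ge0$ is a margin of $f$ at $X$ if*
$$f(Z,X)\ge f(Z^B,X)+\kappa\|Z^C\|_1\quad\text{for all }Z\in\Omega.$$
*It is tight if $f-\kappa\|\cdot\|_1$ is differentiable at every $Z$ without a zero column.*

Every EBD function has margin $0$. SSC, the elastic net and $\|Z\|_1+\lambda\sum_j\|z_j\|$ have tight margin $1$. If $g$ is even, convex and differentiable away from $0$, then $\sum_{ij}g(z_{ij})$ has tight margin $g'(0+)$. The sum of $\ell_1$ and a multiple of the nuclear norm has margin $1$.

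Assume that some block diagonal matrix is feasible. For independent subspaces this holds whenever (1) is feasible [1, Theorem 1]. Let $f_B$ be the infimum of $f$ over such matrices. We call nonempty sets $\mathcal N_j\subset\mathcal S_l$, $j\in I_l$, a *multiplier family* if

$$f(Z,X)\ge f_B-\sum_j\sup_{\nu\in\mathcal N_j}\langle\nu,x_j-Xz_j\rangle\quad\text{for all block diagonal }Z\in\Omega. \tag{2}$$

The choice $\mathcal N_j=\mathcal S_l$ always qualifies. Convexity lets us use single points.

**Definition 3 (Regular objective).** *We call $f$ regular if $\Omega=\{\operatorname{diag}(Z)=0\}$ and $f$ is finite, nonnegative, Borel, convex in $Z$, unchanged by orthogonal maps of the data, and obeys the EBD conditions (1)-(3).*

The data are *in general position* if $n_l>d_l$ and any $d_l$ columns of $X_l$ are independent. For such data and regular $f$, the function
$$\Psi_l(Y)=\inf\{f(Z,X_l):X_lZ=Y,\ \operatorname{diag}(Z)=0\}$$
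is finite and convex on $\mathcal S_l^{n_l}$. Let $(\nu_j)_{j\in I_l}$ be its subgradient of least norm at $X_l$. The subgradient inequality and EBD condition (3) give (2) with $\mathcal N_j=\{\nu_j\}$. The *load* of block $l$ is
$$\tau_l=\max_{j\in I_l}\|\nu_j\|/\sqrt{d_l}.$$
It depends only on $f$ and $X_l$. The other blocks enter through the seminorm

$$\mu_l(\nu)=\min_{w\in\nu+\mathcal S_l^\perp}\ \max_{i\notin I_l}|\langle w,x_i\rangle|,\qquad\nu\in\mathcal S_l .$$

It vanishes identically exactly when $\mathcal S_l\cap\sum_{m\ne l}\mathcal S_m=\{0\}$.

**Theorem 1.** *(a) Let $f$ obey EBD condition (2), with margin $\kappa$ and a multiplier family $\{\mathcal N_j\}$. Suppose each $m_j=\sup_{\nu\in\mathcal N_j}\mu_l(\nu)$ is zero or less than $\kappa$. Then every solution of (1) is block diagonal.*

*(b) Let $f$ be regular with tight margin $\kappa$, and let the data be in general position. If $\mu_l(\nu_j)>\kappa$ for some $l$ and $j\in I_l$, then no solution is block diagonal.*

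*Proof.* (a) Let $Z$ be optimal and $j\in I_l$. Then $Xz_j^C=x_j-Xz_j^B$ lies in $\mathcal S_l$, so $\langle\nu,Xz^C_j\rangle=\langle w,Xz^C_j\rangle$ for all $w\in\nu+\mathcal S_l^\perp$. By (2),
$$f(Z^B,X)\ge f_B-\sum_jm_j\|z_j^C\|_1 .$$
Suppose $Z^C\neq0$. If $\kappa>0$, the margin gives $f(Z,X)>f_B$. If $\kappa=0$, all $m_j$ vanish and EBD condition (2) gives the same inequality. This contradicts optimality.

(b) Let $Z$ be block diagonal and optimal. By the optimality conditions, there are $w_j\in\mathbb R^D$ such that $(\langle w_j,x_i\rangle)_{i\ne j}$ is a subgradient of $f$ at $Z$. By the margin inequality, the off-block partial derivatives of $f-\kappa\|\cdot\|_1$ vanish at $Z$. Hence $|\langle w_j,x_i\rangle|\le\kappa$ for $j\in I_l$ and $i\notin I_l$.

If $z_{ij}\ne0$, the partial derivative of $f$ in $z_{ij}$ exists and equals $\langle w_j,x_i\rangle$. It also equals $\langle\nu_j,x_i\rangle$, because $Z$ attains equality in (2). By general position, the points with $z_{ij}\neq0$ span $\mathcal S_l$. So $w_j\in\nu_j+\mathcal S_l^\perp$, and $\mu_l(\nu_j)\le\kappa$ for all $j$. $\square$

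For independent subspaces and $\mathcal N_j=\mathcal S_l$, part (a) is the guarantee of [1, Theorem 3, Case I], for any $\Omega$ and without convexity. For $\ell_1$, the criterion is the tight dual condition of [11]. The main work is to evaluate $\mu_l$.

### 2.2 The Dependence Index

From now on in this section, the subspaces are fixed and the points are independent and uniform on the unit spheres of their subspaces. For a constant $K\ge2$ we assume

$$2\le k\le K,\qquad d_m\le Kd,\qquad 1+1/K\le\rho_m\le K. \tag{3}$$

Nothing is assumed about angles, intersections or $D$. Put
$$\delta(\sigma,u)=\big(\mathbb E[\sigma|\gamma|-u]_+^2\big)^{1/2},\qquad \sigma,u\ge0 .$$
This function is jointly convex, nondecreasing and $1$-Lipschitz in $\sigma$, and satisfies $\sigma-u\le\delta\le\sigma$.

**Definition 4 (Dependence index).** *Call $W=[W_1,\dots,W_k]$, with $W_m\in\mathbb R^{D\times d_m}$, admissible for $l$ if $U_l^\top W_l=I$ and $U_l^\top W_m=0$ for $m\ne l$. The index $\chi_l$ is the least $u\ge0$ for which some admissible $W$ satisfies*

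$$\sqrt{\rho_m}\ \delta\Big(\frac{\|U_m^\top W\|}{\sqrt{d_m}},\,u\Big)\le\frac{\operatorname{Tr}(U_m^\top W_m)}{d_m}\qquad\text{for all }m\neq l. \tag{4}$$

*If there is no such $u$, then $\chi_l=\infty$.*

This is a convex program in $(W,u)$. Informally, $W_l$ extends a multiplier from $\mathcal S_l$ to the whole space, and $W_m$ corrects its largest correlations with the points of $\mathcal S_m$.

Write $\sigma_m=\|U_m^\top W\|/\sqrt{d_m}$, and let $\Delta_m(W,u)$ be the left side of (4) minus the right side. The right side is at most $\sigma_m$, so

$$\Delta_m(W,u)\ge(\sqrt{\rho_m}-1)\sigma_m-\sqrt{\rho_m}\,u. \tag{5}$$

The program depends on $W$ only through $U^\top W$, which (5) bounds. So the minimum is attained when $\chi_l<\infty$.

**Proposition 1.** *$\chi_l=0$ if and only if $\mathcal S_l\cap\sum_{m\ne l}\mathcal S_m=\{0\}$. Thus all indices vanish exactly when the subspaces are independent.*

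*Proof.* By (5), $\chi_l=0$ forces $U_m^\top W_l=0$ for all $m\ne l$. Conversely, such a $W_l$ together with $W_m=0$ satisfies (4) at $u=0$. A matrix $W_l$ with this property and $U_l^\top W_l=I$ exists exactly when the intersection is trivial. $\square$

**Theorem 2.** *Assume (3) and let $\varepsilon>0$. Let $\xi$ be uniform on the sphere of radius $\sqrt{d_l}$ in $\mathcal S_l$, independent of the other blocks. With probability at least $1-Ce^{-cd}$,*
$$\mu_l(\xi)\ge\min(\chi_l,K)-\varepsilon,\qquad\text{and}\qquad\mu_l(\xi)\le\chi_l+\varepsilon\ \text{ if }\chi_l\le K.$$
*The constants $C,c>0$ depend only on $K$ and $\varepsilon$.*

The proof is in Appendix A. Our main result follows.

**Theorem 3.** *Assume (3), let $\varepsilon>0$, and let $f$ be regular with margin $\kappa$, which may depend on $X$. With probability at least $1-Ce^{-cd}$, where $C,c>0$ depend only on $K$ and $\varepsilon$, both statements below hold.*

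*(i) Suppose that for every $l$, either $\chi_l=0$, or $\chi_l\le K$ and $(\chi_l+\varepsilon)\tau_l<\kappa$. Then every solution of (1) is block diagonal.*

*(ii) Suppose that the margin is tight and $(\min(\chi_l,K)-\varepsilon)\tau_l>\kappa$ for some $l$. Then no solution of (1) is block diagonal.*

*Proof.* The data are almost surely in general position. An orthogonal map of $\mathcal S_l$ preserves the law of $X_l$, and it acts on the least-norm subgradient in the same way as on $X_l$. Hence, given $\nu_j\ne0$, the direction of $\nu_j$ is uniform and independent of the other blocks. (This symmetry argument is used for SSC in [9].) Apply Theorem 2 to each of the $n\le K^3d$ directions, and then apply Theorem 1. If $\chi_l=0$, then $\mu_l\equiv0$ by Proposition 1. $\square$

Three remarks relate this to earlier results.

1. Independence is the single point $\chi=0$ of the success region. Elsewhere the roles separate: the relative position of the subspaces enters only through $\chi_l$, and the regularizer only through $\kappa/\tau_l$.
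2. If all normalized affinities are at most $\alpha$, the choice $W_l=U_l$, $W_m=0$ gives $\Delta_m(W,0)\le\sqrt K\alpha$. By Lemma 2 in Appendix A, $\chi_l\to0$ as $\alpha\to0$. So under (3), the condition of [9] covers only arrangements whose indices tend to zero.
3. If $f$ is $L$-Lipschitz for $\|\cdot\|_1$, then $|\langle\nu_j,x_i\rangle|\le L$ for $i\in I_l\setminus\{j\}$. The least singular value bound for Gaussian matrices then gives $\tau_l\le CL$ with high probability. Any such $f$ with $\kappa/L$ bounded below therefore tolerates a constant amount of dependence.

### 2.3 Explicit Thresholds

For $\rho>1$, define $t(\rho)$ and $H(\rho)$ by
$$\mathbb P\big(|\gamma|>t(\rho)\big)=\frac1\rho,\qquad H(\rho)=\frac{2\rho\,\phi(t(\rho))}{t(\rho)}-1 .$$
The derivative of $\delta(\sigma,u)^2$ with respect to $\sigma^2$ is $\mathbb P(\sigma|\gamma|>u)$. Hence $\delta^2$ is convex in $\sigma^2$, and

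$$\max_{\sigma\ge0}\big[\sigma^2-\rho\,\delta(\sigma,u)^2\big]=u^2H(\rho),\quad\text{attained at }\sigma=u/t(\rho). \tag{6}$$

Let $r(a,b)=\sqrt\rho\,\delta(\sqrt{a^2+b^2},1)-b$. For $\lambda>0$, let $\tau(\rho,\lambda)$ be the norm of the unique maximizer of $a-[r(a,b)]_+^2/(2\lambda)$ on $\mathbb R^2$. For $\lambda=0$, maximize $a$ subject to $r\le0$ instead. By (6), $\tau(\rho,0)=1/t(\rho)$.

**Proposition 2.** *Fix $\lambda\ge0$ and let $f=\|Z\|_1+\frac{\lambda\sqrt{d_l}}2\|Z\|^2$. If $d_l\to\infty$ and $\rho_l\to\rho\in(1,\infty)$, then $\tau_l\to\tau(\rho,\lambda)$ in probability.*

To compute the index, restrict to the span of the subspaces and fix $l$. Put
$$F=UU^\top,\qquad Q=U_l^\top F^{-1}U_l,\qquad W_l^\circ=F^{-1}U_lQ^{-1}.$$
The matrix $W_l^\circ$ minimizes $\|U^\top W_l\|$ subject to $U_l^\top W_l=I$. Let $P_0$ be the orthogonal projector onto $V_0=\{U^\top w:w\perp\mathcal S_l\}$, and let $E_m$ extract the $m$-th block of coordinates. Set
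$$a_m^2=\|U_m^\top W_l^\circ\|^2/d_m,\qquad e_m=\|E_mP_0\|^2/d_m .$$

**Proposition 3.** *Let $k$ be fixed. If $(\rho_m,a_m,e_m)\to(\rho,a,e)$ for all $m\ne l$, with $\rho>1$ and $e>0$, then $\chi_l^2\to a^2/H(\rho/e)$.*

**Proposition 4.** *Let $k$ be fixed, and draw the $d$-dimensional subspaces independently and uniformly, with $d/D\to\omega\in(1/k,1)$. Then, in probability,*
$$a_m^2\to\frac{k\omega-1}{k-2+\omega},\qquad e_m\to\frac{1-\omega}{(k-1)\omega}.$$

These propositions are proved in Appendix B. Say that a method *succeeds* if, with probability tending to one, all its solutions are block diagonal. Say that it *fails* if, with probability tending to one, none is.

**Theorem 4.** *Let $d\to\infty$ under (3), with $k$ fixed and $\rho_l\to\bar\rho_l$.*

*(a) SSC succeeds if $\limsup\chi_l<t(\bar\rho_l)$ for all $l$. It fails if $\liminf\chi_l>t(\bar\rho_l)$ for some $l$.*

*In the remaining parts, let all $d_l=d$ and all $\bar\rho_l=\rho$.*

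*(b) Let $k=2$ and $\dim(\mathcal S_1\cap\mathcal S_2)/d\to s<1$, with the other principal angles arbitrary. SSC succeeds if*
$$s<t(\rho)^2\,H\Big(\frac{\rho}{1-s}\Big),$$
*and fails under the opposite strict inequality.*

*(c) For the random subspaces of Proposition 4, SSC succeeds if*
$$\frac{k\omega-1}{k-2+\omega}<t(\rho)^2\,H\Big(\frac{(k-1)\rho\,\omega}{1-\omega}\Big),$$
*and fails under the opposite strict inequality.*

*(d) Statements (a)-(c) hold for the elastic net $\|Z\|_1+\frac{\lambda\sqrt d}{2}\|Z\|^2$, with $t$ replaced by $1/\tau(\cdot,\lambda)$ and $H$ unchanged.*

*Proof.* Part (a) follows from Proposition 2 and Theorem 3, with $K$ large and $\varepsilon$ small. In (b), the component of $w$ in $\mathcal S_1$ fixes its component in $\mathcal S_1\cap\mathcal S_2$. Its component in the orthogonal complement of this intersection within $\mathcal S_2$ remains free. Hence $a^2=s$ and $e=1-s$, and Proposition 3 applies. For (c), condition on the subspaces and use Propositions 3 and 4. The same arguments give (d). $\square$

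For two subspaces, the critical overlap $s$ is about $0.27$ at $\rho=2$ and about $0.57$ at $\rho=20$. Independence requires $s=0$. For ten random subspaces at $\rho=5$, the critical ratio $d/D$ is about $0.35$. Independence requires $d/D\le0.1$.

Part (b) also shows that no condition on the affinity can be exact. At $\rho=2$, SSC succeeds for $s=0.25$ with all other angles tiny, where the affinity is nearly $1$. It fails for $s=0.3$ with all other angles right, where the affinity is about $0.55$.

## 3 SUBSPACE CLUSTERING BY CONNECTED BLOCK DIAGONAL REPRESENTATION

We now strengthen the conclusion to exactly $k$ connected blocks. In this section the data are deterministic, with unit columns.

### 3.1 The Regularizer

**Definition 5.** *For $2\le q<\infty$ and $p=q/(q-1)$, let*
$$\|z\|_{X,q}=\min\Big\{\frac1p\sum_i|z_i|^pa_i^{1-p}+\frac1q\operatorname{Tr}A\ :\ a_i\ge0,\ A\succeq a_ix_ix_i^\top\ \text{for all } i\Big\},$$
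*and $f_q(Z,X)=\sum_j\|z_j\|_{X,q}$. A term with $a_i=0$ is $0$ if $z_i=0$, and $+\infty$ otherwise.*

For $q=2$ this is the variational form of the trace Lasso [17], used in [4]. Perspective formulas with a general exponent appear in [18]. Let $\beta$ be the least distance from a point to a subspace other than its own.

**Proposition 5.** *The function $f_q$ is regular and has margin $\kappa_q=(\beta^2/\|X\|_2)^{2/q}$. Moreover,*
$$\|X\|_2^{-2/q}\|z\|_1\le\|z\|_{X,q}\le\|z\|_1 .$$

*Proof.* The objective is jointly convex, homogeneous, lower semicontinuous, and coercive in feasible $(a,A)$. So the minimum is attained and defines a seminorm. Taking $a_i=1$ and $A=x_ix_i^\top$ bounds its value at each coordinate vector by $1$. This gives the upper bound.

Erasing a nonzero $z_i$ removes a positive term, which gives EBD condition (2). Taking $a_i=0$ where $z_i=0$ gives condition (3). The invariances are clear.

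Now let $Y$ have columns $y_i$ of norm at least $b>0$, and suppose $A\succeq a_iy_iy_i^\top$ for all $i$. Then $b^4\sum_ia_i\le\sum_iy_i^\top Ay_i\le\|Y\|_2^2\operatorname{Tr}A$. Young's inequality gives

$$\frac1p\sum_i|z_i|^pa_i^{1-p}+\frac1q\operatorname{Tr}A\ \ge\ (b^2/\|Y\|_2)^{2/q}\|z\|_1. \tag{7}$$

With $Y=X$ this is the lower bound.

For the margin, assume $\beta>0$ and let $P$ project orthogonally onto $\mathcal S_l$. Split $\operatorname{Tr}A=\operatorname{Tr}(PAP)+\operatorname{Tr}(P^\perp AP^\perp)$. The matrix $PAP$ is feasible for the points of $I_l$. To the other points apply (7), with $y_i=P^\perp x_i$ and $P^\perp AP^\perp$. The result is $\|z_j\|_{X,q}\ge\|z_j^B\|_{X,q}+\kappa_q\|z_j^C\|_1$. $\square$

In particular, Theorem 3(i) extends the guarantee for the trace Lasso in [1], [4] to dependent subspaces.

### 3.2 Correct Clustering

**Theorem 5.** *Let the data be in general position with $\beta>0$. Assume one of the following.*

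*Case I: the subspaces are independent, and $q$ is arbitrary.*

*Case II: every SSC solution is block diagonal, and $q$ is finite and sufficiently large, depending on $X$.*

*Then for every solution $Z$ of (1) with $f=f_q$, the connected components of $|Z|+|Z|^\top$ are exactly $I_1,\dots,I_k$.*

*Proof.* We first show that $Z$ is block diagonal. In Case I this is Theorem 1(a).

In Case II, the SSC multiplier $\nu_j$ maximizes $\langle\nu,x_j\rangle$ over the compact set
$$\{\nu\in\mathcal S_l:|\langle\nu,x_i\rangle|\le1\text{ for }i\in I_l\setminus\{j\}\}.$$
The maximizer is unique, because complementary slackness fixes its inner products with a spanning set. Since all SSC solutions are block diagonal, strict complementarity in linear programming gives $\mu_l(\nu_j)<1$; see also [11].

By Proposition 5, the multiplier $\nu_j^{(q)}$ of $f_q$ lies in the same compact set. By homogeneity, $\langle\nu_j^{(q)},x_j\rangle$ is the least $\|\cdot\|_{X,q}$-cost of representing $x_j$ within its block. This cost is at least $\|X\|_2^{-2/q}\langle\nu_j,x_j\rangle$. Hence $\nu_j^{(q)}\to\nu_j$ as $q\to\infty$. Since $\kappa_q\to1$, Theorem 1(a) applies for large $q$.

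For connectivity, fix $j\in I_l$ and let $(a,A)$ attain $\|z_j\|_{X,q}$. By general position, $z_j$ has at least $d_l$ nonzero entries, so the range of $A$ contains $\mathcal S_l$. Any zero $a_i$ with $i\in I_l$ can therefore be made positive without losing feasibility or changing the objective.

With $(a,A)$ fixed, $z_j$ minimizes a differentiable function among the representations of $x_j$ within its block. So there is a nonzero $\nu\in\mathcal S_l$ with
$$\operatorname{sign}(z_{ij})\,|z_{ij}|^{p-1}a_i^{1-p}=\langle\nu,x_i\rangle,\qquad i\in I_l\setminus\{j\}.$$
At most $d_l-1$ of these points are orthogonal to $\nu$. Thus $j$ has at least $\max(d_l,n_l-d_l)\ge n_l/2$ neighbors in $I_l$. This holds for every $j\in I_l$, so the block is connected. $\square$

The program is convex, does not use $k$, and needs no merging step. By Theorem 4, Case II holds with high probability throughout the success region of SSC.

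## 4 CONCLUSION AND FUTURE WORKS

For regular objectives and random points, the independence hypothesis of [1] can be replaced by $\chi_l\tau_l<\kappa$. When the margin is tight, this threshold is exact for each arrangement. Several problems remain open.

1. The critical window, and the case of growing $k$ or $\rho_l$, are not covered.
2. The trace Lasso and the nuclear norm lack a tight margin, so we have no converse for objectives that involve them.
3. Noisy data and sharp thresholds for nonconvex objectives need further ideas.

# Supplementary Material

Below, "w.h.p." means with probability at least $1-Ce^{-cd}$. The constants depend on $K$ and on fixed tolerances, never on the arrangement. We use Gaussian concentration and the Hanson–Wright inequality [22]. We also use that the singular values of an $N\times p$ standard Gaussian matrix, $N\ge p$, lie within $\sqrt p+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ [23].

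## APPENDIX A: PROOF OF THEOREM 2

We compare the problem defining $\mu_l$ with a simpler Gaussian problem. We then show that the simpler problem is nearly solved by a linear function of its Gaussian input. The matrix of that function is the variable in Definition 4.

### A.1 Gaussian Comparison

We use the convex Gaussian min-max theorem [19], which rests on Gordon's inequality. Let $G,g,h$ be independent and standard Gaussian, and let $\psi$ be continuous on a product of compact sets. Put
$$\Phi=\min_v\max_z\ z^\top Gv+\psi(v,z),\qquad\Phi'=\min_v\max_z\ \|v\|g^\top z-\|z\|h^\top v+\psi(v,z).$$
Then $\mathbb P(\Phi<x)\le2\mathbb P(\Phi'\le x)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>x)\le2\mathbb P(\Phi'\ge x)$. The use of such comparisons for random feasibility problems follows [20], and a version for several matrices appears in [21].

Let $s_u(a)=\max_{\|z\|=1}(\langle a,z\rangle-u\|z\|_1)$. This function is even and convex, satisfies $s_u\ge-u$, and its positive part is the distance from $a$ to the cube $\{\|\cdot\|_\infty\le u\}$.

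**Lemma 1.** *Let $\mathcal K$ be compact, $T$ continuous and $L$ linear. Put*
$$\Phi=\min_{y\in\mathcal K}T(y)+[s_u(GLy)]_+,\qquad\Phi'=\min_{y\in\mathcal K}T(y)+\big[s_u(\|Ly\|g)-\langle h,Ly\rangle\big]_+ .$$
*Then $\mathbb P(\Phi\le x)\le2\mathbb P(\Phi'\le x)$. If $\mathcal K$ and $T$ are convex, then also $\mathbb P(\Phi>x)\le2\mathbb P(\Phi'>x)$.*

*Proof.* For $L=I$, apply the cited theorem with $\|z\|\le1$ and $\psi=T-u\|z\|_1$, at levels decreasing to $x$. In general, apply this case on $L\mathcal K$ to $T_M(v)=\min_{y\in\mathcal K}(T(y)+M\|Ly-v\|)$. This function is continuous, and it is convex in the convex case. The two minima increase to $\Phi$ and $\Phi'$ as $M\to\infty$. $\square$

For $g\in\mathbb R^{n_m}$, bounded $u$, and fixed $R,\eta>0$, we have w.h.p.

$$\sup_{0\le\sigma\le R}\big|s_u(\sigma g)/\sqrt{d_m}-\sqrt{\rho_m}\,\delta(\sigma,u)\big|\le\eta. \tag{8}$$

Indeed, $[s_u(\sigma g)]_+$ is $\sigma$-Lipschitz in $g$, has second moment $n_m\delta^2$, and differs from $s_u(\sigma g)$ by at most $u$. It is monotone in $\sigma$, so a finite grid gives the supremum.

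### A.2 Stability of the Index

Fix $l$ and $0<\varepsilon\le1$. Let $\Delta(u)$ be the minimum of $\max_{m\ne l}\Delta_m(W,u)$ over admissible $W$. Then $\Delta(u)\le0$ exactly when $u\ge\chi_l$. By (5), there is $R_0=R_0(K)$ such that all $\sigma_m\le R_0$ whenever $u\le K+1$ and $\max_m\Delta_m(W,u)\le2K^2$.

By convexity, $0\le\partial_\sigma\delta(\sigma,u)\le\delta(2\sigma,u)/\sigma$. The Gaussian tail then gives

$$\partial_\sigma\delta(\sigma,u)/\sigma\to0\quad\text{as }\sigma\to0,\text{ uniformly in }u\ge\varepsilon. \tag{9}$$

**Lemma 2.** *There is $\zeta=\zeta(K,\varepsilon)>0$ such that, for $0\le u\le K$, the inequality $\Delta(u)\le\zeta$ implies $\Delta(u+\varepsilon)\le-\zeta$.*

*Proof.* Let $W$ attain $\Delta(u)\le1$. Define $W'_l=0$ and $W_m'=U_m-W_lU_l^\top U_m$ for $m\ne l$. Then $U_l^\top W'=0$, so $W+sW'$ is admissible. Also
$$\|U_m^\top W'\|/\sqrt{d_m}\le C_1(K),\qquad\operatorname{Tr}(U_m^\top W_m')/d_m\ge1-\sigma_m .$$
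By (9), choose $\sigma_0\in(0,1/2]$ so that $\sqrt KC_1\,\partial_\sigma\delta\le1/4$ for $\sigma\le2\sigma_0$ at all levels at least $\varepsilon$. Replace $(W,u)$ by $(W+sW',u+\varepsilon)$, where $0<s\le\sigma_0/C_1$.

If $\sigma_m\le\sigma_0$, then $\Delta_m$ drops by at least $s/2-s/4=s/4$.

If $\sigma_0<\sigma_m\le R_0$, compactness gives $\delta(\sigma_m,u)-\delta(\sigma_m,u+\varepsilon)\ge c_1(K,\varepsilon)>0$. So $\Delta_m$ drops by at least $c_1-s(\sqrt KC_1+R_0)$.

Fix $s$ so that the last quantity is at least $c_1/2$, and take $2\zeta=\min(1,s/4,c_1/2)$. $\square$

### A.3 Linear Rules Are Nearly Optimal

Let $h=(h_1,\dots,h_k)$ be standard Gaussian, with $h_m\in\mathbb R^{d_m}$. For a vector $y$ with the same blocks, put $\sigma_m(y)=\|y_m\|/\sqrt{d_m}$ and
$$\Gamma_m(y)=\sqrt{\rho_m}\,\delta(\sigma_m(y),u)-\langle h_m,y_m\rangle/d_m .$$
For a fixed $R\ge R_0+1$, let
$$\mathcal K=\{y\in\operatorname{range}U^\top:\ y_l=h_l,\ \sigma_m(y)\le R\text{ for }m\ne l\}.$$

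**Lemma 3.** *For $u\in[\varepsilon,K+1]$ and fixed $\zeta>0$, w.h.p.*
$$\Big|\min_{y\in\mathcal K}\max_{m\ne l}\Gamma_m(y)-\Delta(u)\Big|\le\zeta/2 .$$

*Proof.* The matrices $A=U^\top W$ with $W$ admissible are exactly $A=A_0+B$, where $A_0=U^\top U_lE_l$ and $B$ has columns in $V_0$. For $0<\eta\le1$, let $A$ minimize
$$\max_{m\neq l}\Delta_m+\eta\|A\|^2/(2d)$$
over this set. The value at $A_0$ is at most $2K^2$. So both $A$ and the unpenalized minimizer have all $\sigma_m\le R_0$. It follows that $\max_m\Delta_m=\Delta(u)+O(\eta)$ at $A$.

Let $\psi_m(\sigma)=\sqrt{\rho_m}\,\partial_\sigma\delta(\sigma,u)/\sigma$. By (9), these functions are nonnegative, bounded and equicontinuous on $[0,R]$, uniformly in $u$. The optimality condition gives weights $\pi_m\ge0$ with sum $1$, supported on the maximizing indices $m\ne l$, such that

$$P_0\big[(\Lambda+\eta I)A-\Theta\big]=0. \tag{10}$$

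Here $\Theta$ and $\Lambda$ are block diagonal. Their $m$-th blocks are $\pi_m(d/d_m)I$ and $\pi_m(d/d_m)\psi_m(\sigma_m)I$, and their $l$-th blocks are zero.

On $V_0$ we have $P_0(\Lambda+\eta I)P_0\succeq\eta I$, and $\|A_0\|_2\le\sqrt k$. Solving (10) for $B$ therefore gives $\|A\|_2\le C/\eta$.

Put $y^*=Ah$. By the Hanson–Wright inequality, w.h.p. for all $m\neq l$,
$$|\sigma_m(y^*)-\sigma_m|\le\eta,\qquad|\langle h_m,y_m^*\rangle-\operatorname{Tr}(U_m^\top W_m)|\le\eta d .$$
So $y^*\in\mathcal K$ and $\Gamma_m(y^*)=\Delta_m+O(\eta)$. This proves the upper bound for small $\eta$.

For the lower bound, let $y\in\mathcal K$, so that $y-y^*\in V_0$. Let $\Lambda^*$ be $\Lambda$ with $\sigma_m(y^*)$ in place of $\sigma_m$. The convex function $\sum_m\pi_m\Gamma_m$ has gradient $(\Lambda^*y^*-\Theta h)/d$ at $y^*$. Multiplying (10) by $h$, we obtain
$$\max_m\Gamma_m(y)\ge\sum_m\pi_m\Gamma_m(y^*)+\frac1d\big\langle(\Lambda^*-\Lambda-\eta I)y^*,\,y-y^*\big\rangle .$$
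The sum equals $\Delta(u)+O(\eta)$. Only the blocks $m\ne l$ contribute to the inner product, and there $y$ and $y^*$ have norm $O(\sqrt d)$. By equicontinuity, the last term tends to zero uniformly as $\eta\to0$. Fix $\eta$ small enough. $\square$

### A.4 Completion of the Proof

Write $x_i=U_mg_i/\|g_i\|$ for $i\in I_m$, with $g_i$ standard Gaussian, and let $G_m$ have rows $g_i^\top$. Write $\xi=\sqrt{d_l}\,U_lh_l/\|h_l\|$. Put
$$\tilde\mu=\min\Big\{\max_{m\ne l}\|G_my_m\|_\infty/\sqrt{d_m}\ :\ y\in\operatorname{range}U^\top,\ y_l=h_l\Big\}.$$
For fixed $\eta$, w.h.p. all the ratios $\|g_i\|/\sqrt{d_m}$ and $\|h_l\|/\sqrt{d_l}$ lie in $[1-\eta,1+\eta]$. Then $\tilde\mu/(1+\eta)^2\le\mu_l(\xi)\le\tilde\mu/(1-\eta)^2$. So it suffices to bound $\tilde\mu$.

Let $u\in[\varepsilon,K+1]$, and take $R=R(K)$ large. Then w.h.p. $\mathcal K$ contains $U^\top U_lh_l$. By the least singular value bound, w.h.p. $\|G_my_m\|_\infty\le u\sqrt{d_m}$ also forces $\sigma_m(y)\le R$. On these events, $\tilde\mu\le u$ is equivalent to $\Phi=0$, where
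$$\Phi=\min_{y\in\mathcal K}\sum_{m\ne l}\big[s_u(G_my_m/\sqrt{d_m})\big]_+ .$$
With independent standard Gaussian vectors $g_m'$ and $h_m$, define
$$\Phi'=\min_{y\in\mathcal K}\sum_{m\ne l}\big[s_u(\sigma_m(y)g_m')-\langle h_m,y_m\rangle/\sqrt{d_m}\big]_+ .$$
Every summand in both problems is convex in $y$. We may therefore apply Lemma 1 to one block at a time, conditioning on everything else. Given $h_l$, this yields
$$\mathbb P(\Phi>0)\le2^k\,\mathbb P(\Phi'>0),\qquad\mathbb P(\Phi=0)\le2^k\,\mathbb P(\Phi'=0).$$

Let $\zeta$ be as in Lemma 2. By (8), w.h.p. the expression inside the $m$-th bracket of $\Phi'$, divided by $\sqrt{d_m}$, is within $\zeta/4$ of $\Gamma_m(y)$ throughout $\mathcal K$. Lemma 3 now gives two implications:

- If $\Delta(u)\le-\zeta$, then w.h.p. $\tilde\mu\le u$.
- If $\Delta(u)>\zeta$, then w.h.p. $\tilde\mu>u$.

If $\chi_l\le K$, Lemma 2 gives $\Delta(\chi_l+\varepsilon)\le-\zeta$. So w.h.p. $\tilde\mu\le\chi_l+\varepsilon$.

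Next let $u=\min(\chi_l,K)-2\varepsilon$. If $u\ge\varepsilon$, then $\Delta(u+\varepsilon)>0$, and Lemma 2 gives $\Delta(u)>\zeta$. Hence w.h.p. $\tilde\mu\ge\min(\chi_l,K)-3\varepsilon$. This bound is trivial if $u<\varepsilon$. Rescaling $\varepsilon$ and taking $\eta$ small finishes the proof. $\square$

## APPENDIX B: PROOFS OF THE EXPLICIT THRESHOLDS

### B.1 Proof of Proposition 2

Let $\vartheta(x)=[x]_+^2/(2\lambda)$. For $\lambda=0$, let $\vartheta$ be $0$ on $(-\infty,0]$ and $+\infty$ elsewhere.

*The scalar problem.* The function $\delta(\cdot,1)$ is increasing and strictly convex, so $r$ is strictly convex. Also $r(a,b)\ge(\sqrt\rho-1)\sqrt{a^2+b^2}-\sqrt\rho$, and $r(0,b)<0$ for small $b>0$. Hence $a-\vartheta(r)$ attains its maximum $M$.

The maximizer is unique. For $\lambda=0$, the feasible set is strictly convex. For $\lambda>0$, a maximizer has $r>0$, where the objective is strictly concave. By uniqueness, it has $b\ge0$.

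*The random problem.* Write $d=d_l$, identify $\mathcal S_l$ with $\mathbb R^d$, and condition on $x=x_j$. Write the other points as $g_i/\|g_i\|$, let $G$ have rows $g_i^\top$, and put $\ell_i=\|g_i\|/\sqrt d$. By Lagrange duality, $\nu_j/\sqrt d$ maximizes
$$J(v)=\langle x,v\rangle-\vartheta(\mathcal D(v)),\qquad\mathcal D(v)=\big[s_1\big((\langle g_i,v\rangle/\ell_i)_i\big)\big]_+/\sqrt d .$$
Let $\tilde{\mathcal D}(v)=[s_1(Gv)]_+/\sqrt d$.

W.h.p. all $|\ell_i-1|\le\eta\le1/2$, and the singular values of $G$ are of order $\sqrt d$. Then $\mathcal D(v)\ge c\|v\|-C$. So the maximizers of $J$ lie in a ball of fixed radius $R$, which we take larger than $\tau(\rho,\lambda)$. On this ball,
$$\mathcal D(v)\ge\tilde{\mathcal D}(v)-C_2\eta,\qquad\mathcal D((1-\eta)v)\le\tilde{\mathcal D}(v).$$

*Choice of tolerances.* Fix $\varepsilon>0$. By uniqueness and compactness, there is $\eta'>0$ such that any $(a,b)$ of norm at most $R$ with

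$$a-\vartheta(r(a,b)-\eta')\ge M-\eta' \tag{11}$$

is within $\varepsilon$ of the scalar maximizer. Choose $\eta\le\eta'/(1+C_2)$ and a point $(a_0,b_0)$ in the ball, with $b_0\ge0$, such that
$$(1-\eta)a_0-\vartheta(r(a_0,b_0)+\eta)\ge M-\eta' .$$
For $\lambda=0$, take a strictly feasible point near the maximizer.

*Comparison.* Associate to $v$ the pair $a=\langle x,v\rangle$, $b=\|v-ax\|$.

First apply Lemma 1 on the ball with $T=-\sqrt d\,r(a,b)$. By (8) and $\langle h,v\rangle\le R|\langle h,x\rangle|+b\|h\|$, w.h.p. $\tilde{\mathcal D}(v)\ge r(a,b)-\eta$ for all $\|v\|\le R$.

Next apply Lemma 1 with $T=0$ on the convex slice $\langle x,v\rangle=a_0$ of the ball. Test the auxiliary problem at $a_0x+b_0h_\perp/\|h_\perp\|$, where $h_\perp=h-\langle h,x\rangle x$. W.h.p. some $v$ in the slice has $\tilde{\mathcal D}(v)\le[r(a_0,b_0)+\eta]_+$.

The second fact gives $\max J\ge M-\eta'$. The first then shows that every maximizer satisfies (11). So w.h.p. $\big|\|\nu_j\|/\sqrt d-\tau(\rho,\lambda)\big|\le\varepsilon$. A union bound over $j$ completes the proof. $\square$

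### B.2 Proof of Proposition 3

*Upper bound.* Suppose $u^2H(\rho/e)>a^2$. By (6), some $\sigma$ satisfies $\rho\,\delta(\sigma,u)^2<e(\sigma^2-a^2)$. Define $s>0$ by $s^2e=\sigma^2-a^2$. Choose an admissible $W$ with $W_l=W_l^\circ$ and $U^\top W_m=sP_0E_m^\top$ for $m\ne l$. Then $\sigma_m^2=a_m^2+s^2e_m$, and the right side of (4) is $se_m$. So (4) holds strictly in the limit, and $\limsup\chi_l\le u$.

*Lower bound.* Let $(W,u)$ satisfy (4). All sums, minima and maxima below run over $m\ne l$. The columns of $B_m=U^\top W_m$ lie in $V_0$, so
$$\operatorname{Tr}(U_m^\top W_m)^2=\operatorname{Tr}(E_mP_0B_m)^2\le d_me_m\|B_m\|^2 .$$
Let $N=\sum d_m$. Let $\bar\sigma^2$ and $\bar a^2$ be the averages of $\sigma_m^2$ and $a_m^2$ with weights $d_m/N$. The minimality of $W_l^\circ$ gives $\bar\sigma^2\ge\bar a^2+\sum\|B_m\|^2/N$.

Square (4), average, and use the convexity of $\delta^2$ in $\sigma^2$. This yields
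$$(\min\rho_m)\,\delta(\bar\sigma,u)^2\le(\max e_m)(\bar\sigma^2-\bar a^2).$$
Since $e_m\le1$, (6) applies and gives $\bar a^2\le u^2H(\min\rho_m/\max e_m)$. Now pass to the limit. $\square$

### B.3 Proof of Proposition 4

Let $P_m=U_mU_m^\top$ project onto the range of a $D\times d$ Gaussian matrix $Y_m$. Then $F\succeq YY^\top/\max_m\|Y_m\|_2^2$, where $Y=[Y_1,\dots,Y_k]$. Since $k\omega>1$, w.h.p. $cI\preceq F\preceq kI$. Also $I/k\preceq Q\preceq I$.

Moreover,
$$P_0=U^\top\big(F^{-1}-F^{-1}U_lQ^{-1}U_l^\top F^{-1}\big)U,$$
and $U_lQ^{-1}U_l^\top$ is the inverse of $P_lF^{-1}P_l$ on $\mathcal S_l$. So $a_m^2$ and $e_m$ are normalized traces of expressions that can be uniformly approximated by polynomials in the $P_m$.

These projections are asymptotically free [24]. Hence $a_m^2$ and $e_m$ have deterministic limits $a^2$ and $e$, which by symmetry do not depend on $m\neq l$. The identity $\sum_{m\ne l}d\,e_m=\dim V_0=D-d$ gives the stated value of $e$.

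To find $a$, work in the free limit with normalized trace $\operatorname{tr}$. Let $c_l=b\ge1$, and $c_m=1$ otherwise. Put
$$F_b=\sum_mc_mP_m,\qquad\mathcal G=\operatorname{tr}F_b^{-1},\qquad\theta_m=\operatorname{tr}(c_mP_mF_b^{-1}),$$
so that $\sum_m\theta_m=1$.

Biane's subordination theorem [25] says that, for nonreal $z$, the conditional expectation of $(F_b-z)^{-1}$ on the algebra generated by $P_m$ is $(c_mP_m+y)^{-1}$ for a scalar $y$. Define $\mathcal G$ and $\theta_m$ for the moment with this resolvent. They satisfy $\theta_m=\omega c_m/(c_m+y)$ and $1-\theta_m=y\mathcal G$. Eliminating $y$ and letting $z\to0$ gives

$$\theta_m(1-\theta_m)=c_m\,\mathcal G\,(\omega-\theta_m). \tag{12}$$

Let $M=Q^{-1}-I$. Then $\operatorname{Tr}M=\sum_{m\neq l}d\,a_m^2$, and for the finite matrices $U_l^\top F_b^{-1}U_l=(M+bI)^{-1}$. Hence, as $b\to\infty$,
$$\theta_l\to\omega,\qquad b(\omega-\theta_l)\to(k-1)\omega a^2,\qquad\theta_m\to\theta:=\frac{1-\omega}{k-1}\quad(m\ne l).$$
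Equation (12) for $m\ne l$ gives $\mathcal G\to\theta(1-\theta)/(\omega-\theta)$. For $m=l$ it gives $\mathcal G\,a^2\to\theta$. Therefore
$$a^2=\frac{\omega-\theta}{1-\theta}=\frac{k\omega-1}{k-2+\omega}.\qquad\square$$
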